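# The information bound for error variance under incoherent deterministic designs

Claude

*Autonomous unpublished manuscript*

## Summary

Ridge-based estimators of error variance are quadratic in the responses. We ask how much better an arbitrary estimator can be when the design is deterministic and the error law is unknown. We assume a symmetric, smooth, strongly log-concave error density, and hat matrices that are close to multiples of the identity in the sum of fourth powers of their entries. We prove local asymptotic normality and find the semiparametric variance bound in closed form. The result covers unrestricted coefficients when the rank of the design is a fraction of the sample size, and normal random coefficients of unknown variance, for which the dimension may exceed the sample size. The bound involves two traces of the hat matrix at an effective ridge parameter. It is attained locally by an estimator built from the model at which it is evaluated, whereas the normal-theory quadratic estimator attains it only for normal errors.

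*Some key words*: High dimension; Local asymptotic normality; Ridge regression; Semiparametric efficiency; Stein kernel; Variance estimation.

## 1. Introduction

Consider the linear model
$$Y=X\beta+\varepsilon,$$
where $X$ is a deterministic $n\times p$ matrix and the errors are independent with unknown density $f$, mean zero, variance $\sigma^2$ and fourth moment $\mu_4$. When the mean can be estimated accurately, the semiparametric bound for $\sigma^2$ is $\mu_4-\sigma^4$, and quadratic estimators attain it whether or not $f$ is normal (Tong et al., 2013).

For $p$ comparable to $n$, Liu et al. (2020) studied $Y^{\rm T}(I-A_\eta)Y/{\rm tr}(I-A_\eta)$, where $A_\eta=X(X^{\rm T}X+n\eta I)^{-1}X^{\rm T}$. They allow non-normal errors and covariates with only four moments. The design enters their asymptotic variance through ${\rm tr}(A_\eta)$, ${\rm tr}(A_\eta^2)$ and the Hadamard square $A_\eta\circ A_\eta$. Do such summaries also determine the smallest variance available to all estimators, and what is it?

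Hsu (1938) and Rao (1971) optimized over quadratic estimators. High-dimensional limit laws for quadratic and normal-likelihood estimators were obtained by Dicker & Erdogdu (2016), Jiang et al. (2016) and Guo & Cheng (2018). For Gaussian designs, Bean et al. (2013) found the best convex loss for estimating $\beta$; Donoho & Montanari (2016) characterized the risk of M-estimators, and Bellec & Koriyama (2025) estimated it. Dudeja et al. (2023) and Wang et al. (2024) extended the underlying laws of large numbers to much less random matrices. These laws do not describe the likelihood on the $n^{-1/2}$ scale. Lee & Deb (2026) studied efficient estimation of a prior when $p=o(n)$. We know of no efficiency bound for $\sigma^2$ with an unknown error law and a dense deterministic design of proportional dimension.

In this note we obtain that bound for symmetric, smooth, strongly log-concave errors, under a condition on the Hadamard square of the hat matrix. The condition holds for the factor model of Liu et al. (2020), and our information formula fails without it. The main tool is an explicit integration by parts under the conditional law of the errors given the data. Proofs are in the Appendix.

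## 2. Estimation

We treat two cases. In *Case 1*, $\beta$ is unrestricted. In *Case 2*, $\beta\sim N(0,\gamma I/n)$ independently of $\varepsilon$, with $\gamma>0$ unknown. Let $A_0$ be the projection onto the columns of $X$, and write $|M|_4^4=\sum_{i,j}M_{ij}^4$.

*Assumption 1.* The density $f=\exp(-U)$ is even and smooth, $\inf U''>0$, and each derivative of $U$ of order at least two is bounded.

*Assumption 2.* In Case 1, ${\rm rank}(X)/n\to\tau\in(0,1)$. In Case 2, the spectral distribution of $XX^{\rm T}/n$ converges to a probability law that is not a point mass.

*Assumption 3.* For $\eta=0$ in Case 1, and for every $\eta>0$ in Case 2,
$$|A_\eta-n^{-1}{\rm tr}(A_\eta)I|_4^4=o(n).\tag{1}$$

*Remark 1.* For symmetric $M$, $|M|_4^4={\rm tr}\{(M\circ M)^2\}$. Condition (1) asks for nearly equal leverages and few strongly coupled pairs of observations. It needs no randomness: $A_0=(I+n^{-1/2}W)/2$ satisfies it for every symmetric Hadamard matrix $W$. One-way layouts with a fixed number, at least two, of replicates do not.

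**Proposition 1.** *Let $p/n\to\tau\in(0,\infty)$, and let the rows of $X$ be independent copies of $\mu+\Sigma^{1/2}z$. Suppose that the eigenvalues of $\Sigma$ are bounded above and away from zero, and that $z$ has standardized coordinates with bounded fourth moments and mixed moments that factorize up to order four. Then (1) holds in probability for each $\eta>0$, and also for $\eta=0$ if $\tau<1$.*

Put $\gamma=\infty$ in Case 1. For $s>0$ define
$$a_j(s)=\lim n^{-1}{\rm tr}(A_{s/\gamma}^j),\qquad v(s)=\frac{s\,a_1(s)}{1-a_1(s)}.$$
Let $\mathcal I(v)$ be the Fisher information for location of $u=\varepsilon_1+\xi$, where $\xi\sim N(0,v)$ is independent of $\varepsilon_1$. The *effective error variance* is the solution $s$ of
$$\mathcal I\{v(s)\}=1/\{s+v(s)\}.\tag{2}$$
It is unique and at most $\sigma^2$, with equality only for normal errors; see Lemma 1. From now on $a_1$, $a_2$, $v$ and $A=A_{s/\gamma}$ are evaluated at this solution. With $f_v$ the density of $u$, put
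$$\psi=-f_v'/f_v,\qquad w=v(\psi^2-\psi'),\qquad d=\frac{a_1(1-a_1)(a_1-a_2)}{a_2-a_1^2}.$$

For an even $h\in C_c^\infty(\mathbb R)$ and a real $t$, let $P_{n,h,t}$ have error density proportional to $f\exp(n^{-1/2}h)$, with variance $\sigma^2_{n,h}$, and coefficient variance $\gamma\exp(n^{-1/2}t)/n$. In Case 1 take $t=0$. Define $\bar h(u)=E\{h(\varepsilon_1)\mid u\}$, $k=\bar h+tw/2$ and
$$J(h,t)={\rm var}\{k(u)\}+\frac{[E\{k(u)w(u)\}-ta_1]^2}{2a_1+2d-E\{w(u)^2\}}.\tag{3}$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let the data be $(I-A_0)Y$ in Case 1 and $Y$ in Case 2. Under $P_{n,0,0}$,*
$$\log(dP_{n,h,t}/dP_{n,0,0})=\Delta_n(h,t)-J(h,t)/2+o_{\rm p}(1),$$
*where $\Delta_n$ is linear in $(h,t)$ and converges in law to $N\{0,J(h,t)\}$. The Fisher information per observation in the direction $(h,t)$ tends to $J(h,t)$.*

To construct an estimator, let $\hat u\in\mathbb R^n$ be the unique solution of
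$$(I-A)\{\hat u-v\psi(\hat u)\}+sA\psi(\hat u)=(I-A)Y,\tag{4}$$
with functions applied coordinatewise. This is the stationarity equation of a convex M-estimator, ridge-penalized in Case 2, whose loss has the form found by Bean et al. (2013). Equations (2) and (4) are of the type used by Opper & Winther (2001). With $\hat\psi=\psi(\hat u)$, set
$$T_n=\frac1n\left\{\|\hat u\|^2-\frac{v^2}{a_1}\|\hat\psi\|^2-\frac{vd}{a_1^2}\left(\frac\gamma n\|X^{\rm T}\hat\psi\|^2-v\|\hat\psi\|^2\right)\right\}.$$
The last term is omitted in Case 1, where $d=0$. Let $b_n=E_{n,0,0}(T_n)-\sigma^2$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let*
$$V=\mu_4-\sigma^4+\frac{4a_1}{1-a_1}\,s(\sigma^2-s)+\frac{2a_1^2}{a_2-a_1^2}\,s^2.\tag{5}$$

(i) *Every sequence of estimators $\tilde\sigma^2$ based on $Y$ satisfies*
$$\sup_{\mathcal S}\liminf_{n\to\infty}\max_{(h,t)\in\mathcal S}nE_{n,h,t}(\tilde\sigma^2-\sigma^2_{n,h})^2\ge V,$$
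*where $\mathcal S$ ranges over finite sets and, in Case 1, the risk is also maximized over $\beta$.*

(ii) *We have $b_n\to0$. Under every $P_{n,h,t}$, $n^{1/2}(T_n-b_n-\sigma^2_{n,h})\to N(0,V)$ in law, with convergence of second moments.*

*Remark 2.* Part (ii) shows that (5) cannot be raised. The statistic $T_n-b_n$ is computed from $f$ and, in Case 2, from $\gamma$. Its efficiency is therefore local, and we do not claim adaptation to $f$.

*Remark 3.* Condition (1) is necessary for the information formula. Let $f$ be standard normal and $P=I-A$, and let $c_j$ be the coefficients of $h$ in the orthonormal Hermite basis. Two conditionally independent copies of $\varepsilon$ given the data have cross-covariance $P$. Hence, for any design, the information per observation in the direction $(h,0)$ is
$$\sum_{j\ge1}c_j^2\;n^{-1}\sum_{i,l}P_{il}^j.$$
Formula (3) equals $c_2^2(1-2a_1+a_2)+\sum_{j\ge4}c_j^2(1-a_1)^j$. Only even $j$ occur, and $n^{-1}\sum_{i,l}P_{il}^j\ge\{n^{-1}{\rm tr}(P)\}^j$. If $c_4\ne0$, agreement in the limit forces $n^{-1}|P|_4^4\to(1-a_1)^4$. By strict convexity this is (1) for the matrix $A$.

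## 3. Comparison with quadratic estimators

Let $A_*=A_{\sigma^2/\gamma}$ and $m_j=n^{-1}{\rm tr}(A_*^j)$. The locally best unbiased quadratic estimator for normal errors is that of Rao (1971),
$$\hat\sigma_Q^2=\frac{Y^{\rm T}(I-A_*)(m_2I-m_1A_*)Y}{n(m_2-m_1^2)}.$$
It is a linear combination of the two quadratic forms $Y^{\rm T}(I-A_*)Y$ and $Y^{\rm T}(I-A_*)^2Y$ considered by Liu et al. (2020). In Case 1 it is the residual mean square.

**Corollary 1.** *Under Assumptions 1–3, $n\,{\rm var}(\hat\sigma_Q^2)$ converges to a limit $V_Q$, and*
$$V_Q-V\ge2v'(\sigma^2)(\sigma^2-s)^2,$$
*where $v'(\sigma^2)>0$. Moreover, $V_Q=V$ if and only if $f$ is normal. In Case 1,*
$$V=\mu_4-\sigma^4+\frac{2\tau}{1-\tau}\{\sigma^4-(\sigma^2-s)^2\}.$$

Thus the term $2\tau\sigma^4/(1-\tau)$ that the residual mean square pays for the coefficients can be reduced locally at every non-normal density in our class. In Case 2 the relevant ridge parameter also falls, from $\sigma^2/\gamma$ to $s/\gamma$.

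## 4. Discussion

Under Assumptions 1–3, the limiting spectrum of the design determines the information about the entire symmetric error law. Gaussian designs, four-moment factor designs and deterministic incoherent designs with the same limiting spectrum have the same bound.

Several questions remain open. We have not treated unequal leverages, skewed errors or heavy tails, such as the $t_4$ errors simulated by Liu et al. (2020). An adaptive version of $T_n$ would also need to estimate $b_n$, which we have shown only to be $o(1)$.

## Appendix

### A.1. Preliminaries

In the scalar model $u=\varepsilon+\xi$, write $\langle\cdot\rangle$ for expectation and put
$$r=E(\varepsilon\mid u)=u-v\psi,\qquad e=\varepsilon-r=v\psi-\xi,\qquad q=U'(\varepsilon)-\xi/v.$$
A dot denotes differentiation in $\varepsilon$ at fixed $u$. The operator $\delta F=qF-\dot F$ satisfies $E(\phi\,\delta F\mid u)=E(\dot\phi F\mid u)$. Parity refers to changing the signs of all arguments.

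Let $\mathcal P$ be the smooth functions of $(\varepsilon,u)$ whose derivatives are polynomially bounded. For $\phi\in\mathcal P$, the equation $\delta F=\phi-E(\phi\mid u)$ is solved by
$$F(x,u)=\int_0^\infty E\left[\dot\phi(Z_t,u)\exp\left\{-\int_0^t\dot q(Z_{t'},u)\,dt'\right\}\right]dt,$$
where $Z$ is the diffusion started at $x$ with generator $\partial_x^2-q\,\partial_x$. Since $\dot q=U''+1/v$ lies between two constants exceeding $1/v$, the derivatives of $Z_t$ in $(x,u)$ are bounded uniformly in $t$. Hence $F\in\mathcal P$, and $F$ is odd when $\phi$ is even.

Taking $\phi=\varepsilon$ gives the Stein kernel $K$, with $\delta K=e$. It is even, has bounded derivatives, and lies between $(\sup U''+1/v)^{-1}$ and $(\inf U''+1/v)^{-1}$. Since $E(K\mid u)={\rm var}(\varepsilon\mid u)=v(1-v\psi')$, the function $v\psi'$ takes values in a compact subset of $(0,1)$.

**Lemma 1.** *Equation (2) has a unique solution. It satisfies $s\le\sigma^2$, with equality if and only if $f$ is normal. Also $\langle w^2\rangle<2a_1$.*

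*Proof.* The continuous function $\varsigma(v)=1/\mathcal I(v)-v$ is at least $1/\sup U''$, by the lower bound on $K$. By the Cramér–Rao inequality it is at most $\sigma^2$, with equality exactly for normal $f$. Thus $s\mapsto\varsigma\{v(s)\}$ has a fixed point.

At any fixed point $\langle v\psi'\rangle=a_1$. The identity $\mathcal I'=-\langle\psi'^2\rangle$ then gives
$$0\le\varsigma'=\frac{{\rm var}(\psi')}{\mathcal I^2}<\frac{1-a_1}{a_1},\qquad 0<v'=\frac{a_2-a_1^2}{(1-a_1)^2}\le\frac{a_1}{1-a_1}.$$
The composite map has slope below one at every fixed point, which proves uniqueness. Finally, $\langle\psi^4\rangle=3\langle\psi^2\psi'\rangle$ gives $\langle w^2\rangle=v^2\langle\psi'^2+\psi^2\psi'\rangle<2a_1$. ∎

Rescale so that $s=1$, and write $a=a_1$. Then
$$v=\frac a{1-a},\qquad\langle e^2\rangle=a,\qquad\langle\psi^2\rangle=\langle\psi'\rangle=1-a,\qquad\langle e\psi\rangle=0.$$
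Put
$$N=(A-aI)/a,\qquad B=\{A(I-A)\}^{1/2},\qquad\nu=(a_2-a^2)/a^2\in(0,1/v].$$
In both cases the data are equivalent to
$$\mathcal Y=(I-A)^{1/2}\varepsilon+A^{1/2}\zeta,\qquad\zeta\sim N(0,I).$$
In Case 2 this is $(I-A)^{1/2}Y$, and the parameter $t$ rescales $\zeta$. In Case 1 it is the residual vector plus independent noise in the column space of $X$.

Henceforth $u$ also denotes the vector $\hat u$, $\xi=u-\varepsilon$, and $[c]$ is the diagonal matrix with diagonal $c$. Equation (4) takes the equivalent forms
$$A\psi-(I-A)e=B\zeta,\qquad \xi=vNg+(1+v)B\zeta,\tag{A1}$$
where $g=-e-\psi=\xi-(1+v)\psi$.

The increments of the left side of (4) have the form $(I-A+A[c])[c']\Delta u$, where the entries of $c$ and $c'$ are bounded above and away from zero. The first factor has a bounded inverse by the Woodbury identity, because $I-A+A^{1/2}[c]A^{1/2}$ is uniformly positive definite. The map is therefore smooth, uniformly bi-Lipschitz and onto. So $u$ exists, is a function of $\mathcal Y$, and is odd and uniformly Lipschitz in $(\varepsilon,\zeta)$.

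### A.2. Products of diffuse matrices

Each $\varepsilon_i$ is an odd, smooth, Lipschitz function of a standard normal variable (Caffarelli, 2000). We regard all random objects as functions of a standard normal array $G$ with $n$ rows and boundedly many columns. We use the standard facts
$$E|\Phi-E\Phi|^m\le C_mE\|\nabla\Phi\|^m\quad(m\ge2),\tag{A2}$$
$${\rm cov}(\Phi,\Psi)=E\{\nabla\Phi(G')^{\rm T}\nabla\Psi(G)\}.\tag{A3}$$
Here $G'=\vartheta G+(1-\vartheta^2)^{1/2}\tilde G$, where $\tilde G$ is an independent copy and $\vartheta$ is uniform on $(0,1)$; see Chatterjee (2009).

A random vector is *Lipschitz* if it is Lipschitz in $G$ uniformly in $n$. It is *regular* if Lipschitz vectors approximate it arbitrarily well in the seminorm $\limsup(n^{-1}E\|\cdot\|^2)^{1/2}$. A finite family $x$ of vectors *has a limit* if there is a law, again with expectation $\langle\cdot\rangle$, such that
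$$n^{-1}\sum_i|E\phi(x_i)-\langle\phi\rangle|\to0$$
for all bounded continuous $\phi$. For regular families, (A2) then gives convergence of empirical averages in $L^1$. Bounded empirical moments extend this to polynomially bounded $\phi$.

A matrix $M$ is *diffuse* if $\|M\|$ is bounded and $E|M|_4^4=o(n)$. We use repeatedly that $|M|_4^4\le\|M\|^2\|M\|_F^2$, and that the row and column sums of $M\circ M$ are at most $\|M\|^2$.

For continuous $\varphi$ on $[0,1]$, let $\bar\varphi=\lim n^{-1}{\rm tr}\,\varphi(A)$, and call $\varphi$ centred if $\bar\varphi=0$. Then $\varphi(A)-\bar\varphi I$ is diffuse. In Case 1 this is immediate. In Case 2, derivatives of $A_\eta$ in $\eta$, together with $I$, span all polynomials in $A$, and uniform approximation applies.

**Lemma 2.** (a) *Let $M_0,\ldots,M_j$ be deterministic and diffuse. Let $b_1,\ldots,b_j$ be regular vectors with uniformly bounded entries and $\|Eb_i\|^2=o(n)$. Then the word $W=M_0[b_1]M_1\cdots[b_j]M_j$ is diffuse.*

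(b) *Let $W$ and $W'$ be words of lengths $j$ and $l$ whose matrices are centred functions of $A$. Suppose that their diagonal factors and $c$ are bounded continuous functions of a regular family with a limit. Then $W[c]W'^{\rm T}-\kappa I$ is diffuse, where*
$$\kappa=1(j=l)\,\langle c\rangle\prod_i\overline{M_iM_i'}\prod_i\langle b_ib_i'\rangle.$$

*Proof.* (a) Approximation, clipping and centring reduce to Lipschitz $b_i$ of mean zero, since the resulting change in $W$ is small in Frobenius norm. Use induction on $j$, writing $W=W_i^-[b_i]W_i^+$. The squared gradient of an entry of $W$ is at most a constant times the corresponding entry of $\sum_i(W_i^-\circ W_i^-)(W_i^+\circ W_i^+)$. Thus (A2) gives
$$E|W-EW|_4^4\le C\sum_iE|W_i^-|_4^4=o(n).$$
By (A3),
$$EW=M_0\sum_{i\ge2}E\{(L_i\circ C_i)W_i^+\},$$
where $L_i=M_1[b_2]\cdots M_{i-1}$ and $C_i=\nabla b_1(G')\nabla b_i(G)^{\rm T}$ has bounded norm. Since $\|L_i\circ C_i\|_F^2\le Cn^{1/2}|L_i|_4^2$, induction gives $\|EW\|_F^2=o(n)$.

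(b) Split $c$ into $\langle c\rangle$ and a centred part. The centred part gives a word. In the other part, split $M_jM_l'$ into a scalar and a diffuse matrix. The latter again gives a word, and the scalar leaves a shorter product with $b_jb_l'$ in the middle. Repeat. If one side is exhausted first, the remaining product is diffuse. ∎

### A.3. The limiting law of the residuals

Define a *field* recursively as a vector
$$z=\varphi_0(A)\zeta+\sum_{j\ge1}\varphi_j(A)\phi_j,$$
where the sum is finite and $\varphi_j$ is centred for $j\ge1$. Each $\phi_j$ is an odd $C^1$ function, applied coordinatewise, of $\varepsilon$, $\xi$ and earlier fields. The function and its gradient grow at most linearly, and its derivatives in all arguments other than $\varepsilon$ have limiting mean zero. The last requirement is the divergence-free condition of Ma & Ping (2017). The next lemma is a version, under (1), of the state evolution results of Dudeja et al. (2023).

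**Lemma 3.** *Fields are regular, and any finite family of them has a joint limit with $(\varepsilon,\xi)$. In the limit, the fields and $\xi$ are jointly centred normal and independent of $\varepsilon$, with*
$$\langle zz'\rangle=\overline{\varphi_0\varphi_0'}+\sum_{j,l\ge1}\overline{\varphi_j\varphi_l'}\,\langle\phi_j\phi_l'\rangle.\tag{A4}$$
*The vector $\xi$ has limiting variance $v$, and is itself a field through (A1).*

*Proof.* *Step 1.* First suppose that $\xi$ is not an argument and that the $\phi_j$ have bounded gradients. Allow any number of independent columns like $\zeta$, and any number of further columns $G^0$ in place of $\varepsilon$. We use induction on the depth of the recursion, for all such systems at once.

Let $z$ be a linear combination of fields up to the next depth. It is Lipschitz and odd, hence centred. Its Jacobian in a column of $G^0$ is a sum of terms $W[c]$, and is diffuse. Its Jacobian in $\zeta$ is a sum of terms $\varphi(A)$ and $W[b]\varphi(A)$ with $\langle b\rangle=0$.

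For fixed $\vartheta$, the systems evaluated at $G$ and $G'$ form one larger system of the same depth. Its earlier layers have a joint limit by induction. Lemma 2, after splitting any middle factor $\varphi\varphi'(A)$, shows that $\nabla z(G')\nabla z(G)^{\rm T}$ is a deterministic scalar matrix plus a diffuse one. Let $\Sigma$ be the average of that scalar over $\vartheta$.

By (A3), $c_i(y)=E\exp({\rm i}\alpha^{\rm T}G_i^0+{\rm i}yz_i)$ satisfies $c_i'(y)=-y\Sigma c_i(y)$ up to an error whose average modulus over $i$ tends to zero, uniformly on $[0,1]$. This proves joint normality and independence from $G^0$.

Gaussian integration by parts now shows that each $\phi_j$ is uncorrelated in the limit with every field. To compute $n^{-1}E(z^{\rm T}z')$, split $\varphi_j\varphi_l'(A)$ into its scalar and centred parts. The centred part applied to $\phi_l'$ is a field, as is $\varphi_j\varphi_0'(A)\zeta$. Neither contributes, which proves (A4).

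*Step 2.* Start from an independent $\xi^0\sim N(0,vI)$ and iterate
$$\xi^{j+1}=vNg(\varepsilon,\xi^j)+(1+v)B\zeta.$$
In the scalar model $\langle g^2\rangle=1$. Also $\partial_\xi g$ has mean zero and lies in $(-1/v,1)$, so $\langle(\partial_\xi g)^2\rangle<1/v$. By Step 1, every $\xi^j$ has limiting variance $v^2\nu+(1+v)^2(a-a_2)=v$.

Expand $g$ in Hermite polynomials of $\xi$ and use $1-c^m\le m(1-c)$ for $|c|\le1$. This gives
$$\langle(\xi^{j+1}-\xi^j)^2\rangle\le v^2\nu\langle(\part_\xi g)^2\rangle\,\langle(\xi^j-\xi^{j-1})^2\rangle.$$
The factor is below one. Thus $\xi^j$ solves (A1) with a limiting mean square error that tends to zero. Since the equation is bi-Lipschitz, $\xi^j$ approximates $\xi$ in the same sense.

*Step 3.* For a general $\phi_j$, replace its arguments by approximations already constructed, and multiply by an even cutoff. Subtract the linear function that makes the mean derivatives zero. Its coefficients tend to zero as the approximations improve and the cutoff is removed. The result is a field as in Step 1 that approximates $z$ in mean square, so normality, independence and (A4) pass to the limit. ∎

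Call a field a *noise* if its limit is independent of $\xi$, and hence of $(\varepsilon,u)$. Put $\theta=K/a-1$, $\Theta=[\theta]$ and $W_m=(N\Theta)^mN$. Since $\langle\theta\rangle=0$ and $-1<\theta<v$, we have $\rho=\nu\langle\theta^2\rangle<1$. Define
$$\mathcal N\phi=\nu\left\{\frac{\langle e\phi\rangle}a\,e-v\frac{\langle\psi\phi\rangle}{1-a}\,\psi\right\}.$$

**Lemma 4.** (a) *If $\phi(\varepsilon,u)$ is odd and $C^1$, and it and its gradient grow at most linearly, then $N\phi-\mathcal N\phi$ is a noise.*

(b) *If $z$ is a noise, so is $N\Theta z$, and its limiting variance is $\rho\langle z^2\rangle$.*

(c) *If $x$ is odd and Lipschitz, then $E\|(N\Theta)^jx\|_m^m=O(n)$ for all $j$ and even $m$.*

(d) *The map $\mathcal K\ell=\mathcal N(\theta\ell)$ on the span of $e$ and $\psi$ does not have eigenvalue one.*

*Proof.* (a) Let $c=\langle\xi\phi\rangle/v$. By (A1),
$$N\phi-cv\nu g=N(\phi-c\xi)+cv(N^2-\nu I)g+c(1+v)NB\zeta,$$
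which is a field. Using (A4) and $v^2N^2+(1+v)^2B^2=vI+v(1-v)N$, its covariance with $\xi$ is $v\nu\{\langle g\phi\rangle+c(1-v)\}$. Subtract its regression on $\xi$, and substitute $\xi=v\psi-e$ and $g=-e-\psi$.

(b) The function $\theta z$ has zero mean derivatives and is uncorrelated with $g$. Apply (A4).

(c) The vector $x_j=(N\Theta)^jx$ is odd, hence centred, and
$$\nabla x_j=(N\Theta)^j\nabla x+\sum_{i<j}W_{j-1-i}[x_i]\nabla\theta.\tag{A5}$$
Since $W_m\circ W_m$ is bounded on every $\ell_q$ space, (A2) and induction prove the claim.

(d) Suppose that $\mathcal K\ell=\ell=\ell_e+\ell_\psi$, with components along $e$ and $\psi$. Pairing $\theta\ell$ with $\ell_e-\ell_\psi$ gives
$$\langle\theta(\ell_e^2-\ell_\psi^2)\rangle=\langle\ell_e^2\rangle/\nu+\langle\ell_\psi^2\rangle/(v\nu)\ge v\langle\ell_e^2\rangle+\langle\ell_\psi^2\rangle.$$
As $-1<\theta<v$, this forces $\ell=0$. ∎

### A.4. Conditional integration by parts

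A *direction* is a smooth vector field $(x,x^\zeta)$ on the space of $(\varepsilon,\zeta)$, with polynomially bounded derivatives, along which $\mathcal Y$ is constant. Write $\partial$ for differentiation along it, and put
$$D=x^{\rm T}U'(\varepsilon)+\zeta^{\rm T}x^\zeta-{\rm div}(x,x^\zeta).$$
Integration by parts on the affine set where $\mathcal Y$ is fixed gives
$$E(D\Phi\mid\mathcal Y)=E(\partial\Phi\mid\mathcal Y).\tag{A6}$$
The score for the unobserved $(\varepsilon,\zeta)$ is, up to centring, $S=\sum_ih(\varepsilon_i)+t\|\zeta\|^2/2$. We write $\sum\phi$ for $\sum_i\phi(\varepsilon_i,u_i)$.

**Lemma 5.** *Let $F(\varepsilon,u)$ be odd, smooth and compactly supported. Put $\ell=\mathcal NF$ and $\phi_F=\delta(F+\ell)-\ell e/a$. There are directions, indexed by $m$, for which*
$$\lim_{m\to\infty}\limsup_{n\to\infty}n^{-1}{\rm var}\Big(D_m-\sum\phi_F\Big)=0.$$
*For each $m$, in $L^1$,*
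$$n^{-1}\partial S\to\langle(F+\ell)(h'-t\xi/v)\rangle-t\langle\ell e\rangle/a.\tag{A7}$$

*Proof.* *Step 1: construction.* By Lemma 4, the vectors $z_0=NF-\ell$ and $z_j=(N\Theta)^jz_0$ are noises with limiting variances $O(\rho^j)$. Let $\pi_0$ be the characteristic polynomial of $\mathcal K$, normalized so that $\pi_0(1)=1$. Put
$$\pi(y)=y^m\pi_0(y),\qquad\chi(y)=\frac{1-\pi(y)}{1-y},$$
$$z=\chi(N\Theta)z_0,\qquad R=\pi(N\Theta)z_0,\qquad b=F+\Theta z.$$
The first $m$ coefficients of $\chi$ equal one, and the remaining two are bounded in $m$. We have $Nb=\ell+z+R$.

Take the direction $(x,x^\zeta)=(Ab,-Bb)/a$, so that $x=F+\ell+(I+\Theta)z+R$. Since $u$ is constant along it, its divergence is ${\rm tr}(\dot x)$, where $\dot x$ is the Jacobian in $\varepsilon$ at fixed $u$.

Put $\omega=q-e/a$. Equation (A1) gives $AU'-B\zeta=a(q+N\omega)$, and $\delta K=e$ gives $\theta q+\omega=\dot\theta$. Therefore, exactly,
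$$D_m=b^{\rm T}q+(Nb)^{\rm T}\omega-{\rm tr}(\dot x)=\sum\phi_F+R^{\rm T}\omega-{\rm tr}\{(I+\Theta)\dot z+\dot R\}.\tag{A8}$$
Also $\zeta^{\rm T}x^\zeta=b^{\rm T}q+(Nb)^{\rm T}\omega-x^{\rm T}U'$. Terms containing a noise average to zero, which proves (A7). It remains to bound the last two terms of (A8).

*Step 2: the remainder.* By Lemma 4 and the Cayley–Hamilton theorem, $\tilde z_0=\pi_0(N\Theta)N\omega$ is a noise. Hence $\tilde z_j=(N\Theta)^j\tilde z_0$ has limiting variance $O(\rho^j)$. Now
$$R^{\rm T}\omega=\tilde z_0^{\rm T}\Theta(N\Theta)^{m-1}z_0.$$
By (A5), its gradient is a sum of $O(m)$ bounded matrices applied to vectors of the following kinds:

- $\tilde z_i\circ z_j$ with $i+j=m-1$;
- $\tilde z_{m-1}$;
- $z_j$, $(W_0\omega)\circ z_j$ and $(W_1\omega)\circ z_j$ with $j\ge m-1$.

The noises have normal limits, and fourth moments converge by Lemma 4(c). Thus (A2) gives
$$\limsup_n n^{-1}{\rm var}(R^{\rm T}\omega)\le Cm^2\rho^{m-1}.$$

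*Step 3: the traces.* Write $\Phi\simeq\Psi$ if ${\rm var}(\Phi-\Psi)=o(n)$. Put $\kappa_{2j}=0$ and $\kappa_{2j+1}=\nu\rho^j$. We claim that, for bounded Lipschitz functions $c$ even and $c'$ odd of $(\varepsilon,u)$,
$${\rm tr}([c]W_i)\simeq\langle c\rangle\kappa_i\sum\theta,\qquad{\rm tr}([c'z_j]W_i)\simeq0.\tag{A9}$$

The gradient of the first trace is
$$(\nabla c)^{\rm T}{\rm diag}(W_i)+(\nabla\theta)^{\rm T}\sum_{l+l'=i-1}{\rm diag}(W_l[c]W_{l'}).$$
By Lemma 2, it differs from $\langle c\rangle\kappa_i\nabla\sum\theta$ by a vector with expected squared norm $o(n)$. Now apply (A2).

For the second trace, replace $c$ by $c'z_j$ in this gradient. Clip $z_j$ symmetrically. The clipped product has limiting mean zero, so Lemma 2 makes the second term negligible. The clipping error is controlled by the Frobenius norm.

The first term is
$$(\nabla c')^{\rm T}\{z_j\circ{\rm diag}(W_i)\}+(\nabla z_j)^{\rm T}y,\qquad y=c'\circ{\rm diag}(W_i).$$
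Its first summand is negligible by the Cauchy–Schwarz inequality and Lemma 2. The vector $y$ is odd and Lipschitz, with $E\|y\|^2=o(n)$. Lemma 4(c) and interpolation between the second and sixth moments give $E\|W_ly\|_4^4=o(n)$ for each $l$. By (A5), the second summand is also negligible. This proves (A9).

Let $\alpha=\dot\ell=\nu\langle eF\rangle/a$. Then $\dot z_0=N[\dot F]-\alpha I$ and, for $i\ge1$,
$$\dot z_i=W_i[\dot F]-\alpha W_{i-1}\Theta+\sum_{j<i}W_{i-1-j}[\dot\theta z_j].$$
By (A9), the trace in (A8) is $\simeq C_m\sum\theta$ for a constant $C_m$. Since $\sum_i\kappa_i=\nu/(1-\rho)$ and $\langle(1+\theta)\dot F\rangle=\langle eF\rangle/a$,
$$C_m\to\frac\nu{1-\rho}\{\langle(1+\theta)\dot F\rangle-\alpha\langle\theta^2\rangle\}-\alpha=0.$$
As ${\rm var}(\sum\theta)=O(n)$, the proof is complete. ∎

### A.5. Proof of Theorem 1

*Step 1: the coefficient variance.* The vector
$$\hat\zeta=A\zeta-Bg=A^{1/2}\{\mathcal Y-(I-A)^{1/2}(r-\psi)\}$$
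is a function of $\mathcal Y$. In Case 2, $\|\hat\zeta\|^2=\gamma\|X^{\rm T}\psi\|^2/n$. With $c=A^{1/2}g+(I-A)^{1/2}\zeta$ we have $e=-A^{1/2}c$ and $\zeta-\hat\zeta=(I-A)^{1/2}c$. Hence $(e,\zeta-\hat\zeta)$ is a direction with divergence $n$, and $\hat\zeta^{\rm T}(\zeta-\hat\zeta)=-e^{\rm T}\psi$. Writing $D_0$ for its associated variable in (A6),
$$\|\zeta\|^2=\|\hat\zeta\|^2+n+D_0-\sum e(U'+\psi).\tag{A10}$$
Since $ED_0=0$ and $\langle eU'\rangle=a$, (A2) shows that $n^{-1}\zeta^{\rm T}(\zeta-\hat\zeta)\to1-a$ in $L^1$. Similarly $n^{-1}E\|\hat\zeta\|^2\to a$.

*Step 2: choice of $F$.* Let $H=\xi^2/v-1$, so that $E(H\mid u)=w$. Put
$$\lambda=\frac{\langle kw\rangle-ta}{2a+2d-\langle w^2\rangle},\qquad\lambda_+=\lambda+t/2.$$
Let $F^*\in\mathcal P$ be the odd solution of $\delta F^*=h-\bar h+\lambda_+(H-w)$. Define
$$\ell=a\lambda(e/v-2\psi),\qquad F=F^*-te/2-\ell.$$

We check that $\mathcal NF=\ell$. Gaussian integration by parts gives $\langle he\psi\rangle=\langle hw\rangle$ and $\langle He\psi\rangle=\langle w^2\rangle-2a$. Pair $\delta F^*$ with $e\psi$ and with $H$. By the definition of $\lambda$,
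$$\langle F^*\psi\rangle=2\lambda d,\qquad-2\langle F^*\xi\rangle/v=2\lambda_+(1-a)-2\lambda d.$$
Since $e=v\psi-\xi$ and $d+a(1-a)=(1-a)^2/\nu$,
$$\langle F\psi\rangle=2\langle Fe\rangle/v=2\lambda(1-a)^2/\nu.$$
This is the required identity.

Next, $H-w=e^2/v-2e\psi+v\psi'-1$ and $\delta e=eU'+e^2/v-e\psi-1$. Up to a constant, therefore,
$$\phi_F=h-\tfrac t2e(U'+\psi)-\bar h+\lambda_+v\psi'.$$
With (A10), and again up to a constant,
$$S=M+\tfrac t2D_0+\sum\phi_F,\qquad M=\sum(\bar h-\lambda_+v\psi')+\tfrac t2\|\hat\zeta\|^2.\tag{A11}$$
Here $M$ is a function of $\mathcal Y$ and is linear in $(h,t)$. Put
$$\Delta_n=n^{-1/2}(M-EM),\qquad Z_n=n^{-1/2}(S-ES)-\Delta_n.$$

*Step 3: conditional normality.* For $\phi\in\mathcal P$, (A2) gives
$$\limsup n^{-1}{\rm var}\Big(\sum\phi\Big)\le C\langle\|\nabla\phi\|^2\rangle.\tag{A12}$$
We may thus cut off $F$ and apply Lemma 5. Add $t/2$ times the direction of Step 1. We obtain directions for which the upper limits of $E(Z_n-n^{-1/2}D)^2$ and $E|n^{-1}\partial S-J_1|$ are arbitrarily small, where
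$$J_1=\langle F^*(h'-t\xi/v)\rangle-t\lambda(1-a).$$
The function $h'-t\xi/v$ is the dot derivative of $h+tH/2$. The latter has conditional mean $k$ and variance $J_0={\rm var}(h)+t^2/2$. Consequently
$$J_1=J_0-{\rm var}(k)-\lambda(\langle kw\rangle-ta)=J_0-J(h,t).$$

We have $\partial Z_n=n^{-1/2}\partial S$. By (A6), $c(y)=E\{\exp({\rm i}yZ_n)\mid\mathcal Y\}$ satisfies $E|c'(y)+yJ_1c(y)|\to0$, locally uniformly in $y$. The conditional law of $Z_n$ therefore converges in probability to $N(0,J_1)$. The same identity gives $E(Z_n\mid\mathcal Y)\to0$ in $L^2$ and $EZ_n^2\to J_1$, which proves the assertion about Fisher information. Since $\Delta_n+Z_n\to N(0,J_0)$, characteristic functions give $\Delta_n\to N\{0,J(h,t)\}$.

Finally, the likelihood ratio of $(\varepsilon,\zeta)$ and $\exp(\Delta_n+Z_n-J_0/2)$ are both bounded in $L^2$, and they differ by $o(1)$ in $L^1$. Condition on $\mathcal Y$. As $E\{\exp(2Z_n)\mid\mathcal Y\}=O_{\rm p}(1)$, the likelihood ratio of the data is
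$$\exp(\Delta_n+J_1/2-J_0/2)+o_{\rm p}(1).\qquad∎$$

### A.6. Proof of Theorem 2

Since $\langle wu^2\rangle=2v$, the derivative of $\sigma^2$ in the direction $(h,t)$ is
$$\dot\sigma^2={\rm cov}(h,\varepsilon^2)={\rm cov}(k,k^*)+(v/a)(\langle kw\rangle-ta),\qquad k^*=u^2-(v/a)w.$$
By the Cauchy–Schwarz inequality, $(\dot\sigma^2)^2$ is at most $J(h,t)$ times
$${\rm var}(k^*)+(v/a)^2(2a+2d-\langle w^2\rangle)={\rm var}(u^2)-2v^2/a+2v^2d/a^2=V.$$
Equality corresponds to $k=k^*$ and $\lambda=v/a$, that is, to $t=t^*=-2vd/a^2$ and $\bar h=k^*-t^*w/2$. In Case 1, $t^*=0$.

This direction can be approximated, because the derivatives $\bar h'$ are dense among the odd functions in $L^2(f_v)$. To see this, suppose that an odd $\varrho$ is orthogonal to them all. Parity extends the orthogonality to odd $h$. Since $\bar h'={\rm cov}(h,\varepsilon\mid u)/v$, the function $\varrho_1(u)=\varrho(u)\exp\{-u^2/(2v)\}$ satisfies
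$$\int\varrho_1(u)\{y-r(u)\}\exp(uy/v)\,du=0\qquad(y\in\mathbb R).$$
Symmetry gives $f_v(u)\ge C\exp\{-u^2/(2v)\}$, so the integral is entire in $y$. Fourier uniqueness yields $v\varrho_1'=-r\varrho_1$ in the sense of distributions. Thus $\varrho$ is a multiple of $1/f_v$, and being odd it vanishes.

Choose $h_j$ with $\bar h_j'\to(k^*-t^*w/2)'$ in $L^2(f_v)$. By the Poincaré inequality the centred functions converge too. Hence the supremum of $(\dot\sigma^2)^2/J$ is $V$.

For locally asymptotically normal experiments indexed by a linear space, the local minimax risk of a differentiable parameter under a subconvex loss is at least that of a centred normal variable whose variance is this supremum (van der Vaart & Wellner, 1996, Theorem 3.11.5). This proves (i) in Case 2.

In Case 1, fix $n$ and $\mathcal S$, and give $X\beta$ the prior $N(0,cA_0)$. As $c\to\infty$, the law of $Y$ approaches that of $(I-A_0)\varepsilon+c^{1/2}A_0\zeta$ in total variation. For truncated quadratic loss, the risk maximized over $\beta$ is therefore at least the minimax risk based on $\mathcal Y$. Apply the same theorem and remove the truncation.

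For (ii), substitute the optimal direction in (A11). The terms in $\psi'$ cancel, leaving $M=nT_n$. By (A12), $\Delta_n(h_j,t^*)$ approximates $n^{1/2}(T_n-ET_n)$ in mean square as $n\to\infty$ and then $j\to\infty$. This statistic is thus asymptotically normal jointly with $\Delta_n(h,t)$, with variance $V$ and covariance $\dot\sigma^2$. Le Cam's third lemma gives the stated limit law.

By (A2), all moments of $n^{1/2}(T_n-ET_n)$ are bounded. The likelihood ratios are bounded in $L^2$, so second moments converge under the alternatives. Finally,
$$ET_n\to\sigma^2+v-v-(vd/a^2)(a-a)=\sigma^2.\qquad∎$$

### A.7. Proofs of Corollary 1 and Proposition 1

Return to the original scale, and define
$$\mathcal V(y)=\mu_4-\sigma^4+4v(y)(\sigma^2-y)+2v(y)^2/v'(y).$$
The formula for $v'$ in Lemma 1 gives $V=\mathcal V(s)$. Write $\hat\sigma_Q^2=Y^{\rm T}QY$. Assumption 3 gives $n\sum_iQ_{ii}^2\to1$, so the usual variance formula for quadratic forms yields $V_Q=\mathcal V(\sigma^2)$.

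In Case 1, $v$ is linear. In Case 2, $v(y)+y$ is the harmonic mean of $y+\gamma x$ over the limiting spectrum, so $v$ is concave. Hence, for $y\le\sigma^2$,
$$\mathcal V'(y)=4v'(y)(\sigma^2-y)-2v(y)^2v''(y)/v'(y)^2\ge4v'(\sigma^2)(\sigma^2-y).$$
Integration from $s$ to $\sigma^2$, together with Lemma 1, proves Corollary 1.

For Proposition 1, first let $\eta>0$. Removing $\mu$ changes $A_\eta$ by a matrix of rank at most two and norm at most one, so assume $\mu=0$. Let $x_i$ be the rows, let $Q=(X^{\rm T}X/n+\eta I)^{-1}$, and let subscripts on $Q$ indicate deleted rows.

The Woodbury identity gives $|(A_\eta)_{ij}|\le|x_i^{\rm T}Q_{ij}x_j|/n$ for $i\ne j$. The right side has fourth moment $O(n^{-2})$. It also gives $(A_\eta)_{ii}=t_i/(1+t_i)$, where $t_i=x_i^{\rm T}Q_ix_i/n$. The moment assumptions imply $E(t_i-\bar t)^2=O(n^{-1})$, with $\bar t={\rm tr}(\Sigma Q)/n$. These bounds prove (1).

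If $\tau<1$, then $\bar t/(1+\bar t)\le\tau+o_{\rm p}(1)$. Hence, for a constant $C$ independent of $\eta$,
$$n^{-1}\|A_0-A_\eta\|_F^2\le n^{-1}\{p-{\rm tr}(A_\eta)\}=\eta\,{\rm tr}(Q)/n\le C\eta+o_{\rm p}(1).$$
A nonzero $\mu$ changes ${\rm tr}(A_\eta)$ by at most two. Letting $\eta\to0$ proves (1) for $A_0$. ∎
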